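# The optimal rate of Steffensen-type algorithms for generalized equations with nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout proved that Steffensen's method for a generalized equation has some sequence of iterates converging with order $1+p$ to a solution $x^*$. They assume a pseudo-Lipschitz property, a bound and a center-Hölder condition of exponent $p$ on the divided differences, and an auxiliary map that contracts toward $x^*$ with factor $\alpha$. These hypotheses allow $x^*$ to be nonisolated. For $0<p\le1$, $0<\alpha<1$ and a close enough starting point, we determine how fast a deterministic algorithm that samples one new point per step can approach the solution set. A restarted Steffensen method has error $O(\alpha^{pN^2/20})$ after $N$ steps, simultaneously for all $N$. In every infinite-dimensional Banach space the constant $1/20$ is best possible, and the best constant becomes $1/4$ if $N$ is prescribed in advance. In every finite dimension at least two, the lower bounds hold with $\alpha/(1+2\alpha)$ in place of $\alpha$.

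## 1. Introduction

Let $X$ be a real Banach space, let $F$ and $g$ be continuous maps from an open set $D\subset X$ into $X$, and let $G:X\rightrightarrows X$ have closed graph. We want to approach the set $S$ of solutions of

$$0\in F(x)+G(x).\tag{1.1}$$

Steffensen's method for this problem is

$$0\in F(x_k)+[x_k,g(x_k);F](x_{k+1}-x_k)+G(x_{k+1}).\tag{1.2}$$

The divided differences $[x,y;F]\in L(X)$ are given operators with $[x,y;F](x-y)=F(x)-F(y)$, and $[x,x;F]=F'(x)$ wherever the Fréchet derivative exists.

Argyros and Hilout [1, Theorem 3.1] showed that, under hypotheses (H0)–(H3) below, some sequence satisfying (1.2) converges to a given solution $x^*$ with order $1+p$. Their advance over earlier work was to require Hölder continuity of $[x,\cdot\,;F]$ only at the point $g(x)$. Their stated goal is a locally unique solution, but their theorem does not assume uniqueness. Its proof selects $x_{k+1}$ in a small ball around the unknown $x^*$. We ask what rate these hypotheses give to an algorithm that has to make its own selections.

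Several neighbouring cases are understood. Under strong subregularity, which makes $x^*$ isolated, all nearby Newton sequences converge superlinearly [3, 7]. For nonisolated solutions, short steps give superlinear convergence if the linearization is accurate near all the solutions [8, 13]. If its error is only a fixed small multiple of the step, the Kantorovich-type theory of [4] gives R-linear convergence. Lower bounds are known for simple zeros of smooth functions [2, 5] and for fixed points of contractions [10, 12, 15]. We know of no published lower bound under (H0)–(H3), and of no published selection rule that is superlinear under these hypotheses alone.

Let $\alpha\in(0,1)$ be the contraction factor of $g$. For deterministic algorithms that sample one new point per step and start close enough to $x^*$, we prove:

(a) A restarted form of (1.2) is within $O(\alpha^{pN^2/20})$ of $S$ after $N$ steps, for all $N$ (Theorem 3.1).

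(b) No algorithm improves the constant $1/20$ in any infinite-dimensional Banach space. No algorithm guarantees an R-order above one in any dimension at least two (Theorem 4.1).

(c) In infinite dimensions, knowing $N$ in advance improves the exponent by a factor of exactly five (Theorem 5.1).

The rates come from a trade-off. After $k$ applications of $g$, each Steffensen step gains a factor $\alpha^{pk}$. A better factor requires moving along $S$ toward $x^*$, and this forfeits the accuracy already gained.

Three of our tools are borrowed. Resisting oracles go back to [2, 12]. Dvoretzky's theorem was used for oracle lower bounds in [9]. Doubling schedules, and proofs that they are optimal, come from the theory of contract algorithms [14, 16], where the optimal loss factor is four. Lemma 4.4 adapts that theory to a cost that is partly shared between runs.

## 2. Preliminaries

We write $B_s(x)$ for the closed ball of radius $s$ about $x$, and $e(A,C)=\sup_{x\in A}\operatorname{dist}(x,C)$. Two published results will be used.

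**Lemma 2.1** (Dontchev and Hager [6]). *Let $\phi$ map $B=B_s(\bar x)$ into the closed subsets of $X$, and let $0\le\lambda<1$. Suppose that $\operatorname{dist}(\bar x,\phi(\bar x))<s(1-\lambda)$ and $e(\phi(z)\cap B,\phi(z'))\le\lambda\|z-z'\|$ for $z,z'\in B$. Then $z\in\phi(z)$ for some $z\in B$.*

**Lemma 2.2** (Dvoretzky, Milman; see [11]). *For every $\varepsilon>0$ and $n\ge1$ there is $n'$ such that:*

(i) *every normed space of dimension at least $n'$ has an $n$-dimensional subspace carrying a Euclidean norm with $|w|\le\|w\|\le(1+\varepsilon)|w|$;*

(ii) *every $1$-Lipschitz real function on the unit sphere of a Euclidean space of dimension at least $n'$ varies by at most $\varepsilon$ on the unit sphere of some $n$-dimensional subspace.*

Fix $p\in(0,1]$, $\alpha\in(0,1)$ and positive constants $\nu,M,d,R,r$ with $Md<1$ and $r\le R$. The starting point is $0$. Let $\mathcal P$ be the class of problems $(F,G,g,[\cdot,\cdot\,;F])$ that have a solution $x^*$ such that $\|x^*\|\le r$, $V:=B_R(x^*)\subset D$, and:

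**(H0)** $\|g(x)-x^*\|\le\alpha\|x-x^*\|$ for $x\in V$.

**(H1)** $\|[x,y;F]-[x,g(x);F]\|\le\nu\|y-g(x)\|^p$ for $x,y\in V$.

**(H2)** The map $Q=F(x^*)+G$ satisfies $e(Q^{-1}(y')\cap V,Q^{-1}(y''))\le M\|y'-y''\|$ for $y',y''\in B_R(0)$.

**(H3)** $\|[x,y;F]\|\le d$ for $x,y\in V$.

These are the hypotheses of [1], with $\alpha_0=\alpha$, $\nu_0=\nu_1=\nu$ and $d_0=d$.

**Definition 2.3.** An *algorithm* knows the constants and the whole map $G$. At step $t$ it chooses a point $u_t\in X$. It then learns $g(u_t)$, together with $F(v)$ and $[u_i,v;F]$ for all $i\le t$ and all $v\in\{u_s,g(u_s):s\le t\}$, as far as these are defined. After step $N$ it reports a point $w_N$. All its choices are arbitrary deterministic functions of what it has learned.

Thus memory and subproblems are free, and an iteration of (1.2) costs one step. The error is $\operatorname{dist}(w_N,S)$, so the algorithm may approach any solution.

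## 3. Local convergence analysis

Put $K=2M/(1-Md)$. In this section we assume that $r$ is so small that

$$18r\le R,\qquad 9r(4d+1/K)\le R,\qquad 72K\nu r^p\le1.\tag{3.1}$$

Let $T(x)$ be the closed set $\{z:0\in F(x)+[x,g(x);F](z-x)+G(z)\}$. A *short step* is any choice of

$$z_{m+1}\in T(z_m)\quad\text{with}\quad\|z_{m+1}-z_m\|\le2\operatorname{dist}(z_m,T(z_m)).\tag{3.2}$$

The *restarted Steffensen method* runs in stages $i=0,1,2,\dots$. Stage $i$ first extends the orbit $y_0=0$, $y_{k+1}=g(y_k)$ up to the index $5\cdot2^i$. It then makes $4\cdot2^i$ short steps from the last point of the orbit. A point obtained by $m$ short steps from $y_k$ has *score* $km$. The method always reports a point with the largest score so far.

**Theorem 3.1.** *Assume (3.1). For every problem in $\mathcal P$, the restarted method is well defined and*

$$\operatorname{dist}(w_N,S)\le8r\,\alpha^{pN^2/20}\qquad(N\ge9).$$

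The proof rests on an estimate for a single run.

**Proposition 3.2.** *Assume (3.1). Let $0<\sigma\le r$, $\|z_0-x^*\|\le\sigma$ and $q=36K\nu\sigma^p$. Then (3.2) can always be continued. Every resulting sequence converges to some $z_\infty\in S\cap B_{9\sigma}(x^*)$, and $\|z_m-z_\infty\|\le8\sigma q^m$.*

*Proof.* We first show that for $x,\bar x\in B_{9r}(x^*)$ and $A=[x,g(x);F]$,

$$v\in F(x)+A(\bar x-x)+G(\bar x),\quad K\|v\|\le9r\quad\Longrightarrow\quad\operatorname{dist}(\bar x,T(x))\le K\|v\|.\tag{3.3}$$

We may assume $v\ne0$. Put $Z(z)=F(x^*)-F(x)-A(z-x)$ and $\phi=Q^{-1}\circ Z$. The fixed points of $\phi$ form $T(x)$. The ball $B_{K\|v\|}(\bar x)$ lies in $V$, and on it $\|Z(z)\|+\|v\|\le36dr+9r/K\le R$. Since $\bar x\in Q^{-1}(Z(\bar x)+v)$, hypothesis (H2) gives

$$\operatorname{dist}(\bar x,\phi(\bar x))\le M\|v\|<(1-Md)K\|v\|.$$

By (H2) and (H3), the second condition of Lemma 2.1 holds with $\lambda=Md$. This proves (3.3).

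Apply (3.3) with $x=z_0$, $\bar x=x^*$ and $v=(A-[z_0,x^*;F])(x^*-z_0)$. By (H0) and (H1), $K\|v\|\le K\nu\sigma^{1+p}\le\sigma$. Hence $z_1$ exists and $\|z_1-z_0\|\le4\sigma$.

Suppose that $\|z_{i+1}-z_i\|\le4\sigma q^i$ for all $i<m$. Since $q\le1/2$, the points $z_0,\dots,z_m$ lie in $B_{9\sigma}(x^*)$. The vector

$$v_m=\big([z_{m-1},z_m;F]-[z_{m-1},g(z_{m-1});F]\big)(z_m-z_{m-1})$$

belongs to $F(z_m)+G(z_m)$, and

$$\|v_m\|\le\nu\|z_m-g(z_{m-1})\|^p\|z_m-z_{m-1}\|\le\frac{q}{2K}\|z_m-z_{m-1}\|.\tag{3.4}$$

By (3.3) with $x=\bar x=z_m$, the next short step exists and has length at most $2K\|v_m\|\le4\sigma q^m$.

The sequence therefore converges, with the stated estimate. Its limit lies in $S$ because $v_m\to0$, $F$ is continuous and $G$ has closed graph. ∎

*Proof of Theorem 3.1.* By (H0), $\|y_k-x^*\|\le r\alpha^k$. Proposition 3.2 with $\sigma=r\alpha^k$ shows that a point $z$ of score $km$ satisfies

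$$\operatorname{dist}(z,S)\le8r\,\alpha^{pkm}.\tag{3.5}$$

Put $n=2^i$. Stage $i$ ends at step $13n-4$ with score $20n^2$. The next stage completes its orbit at step $18n-4$ and ends at step $26n-4$.

Let $13n-4\le N\le26n-4$. If $N\le20n$, then $20n^2\ge N^2/20$. If $N>20n$, the current run has score at least $10n(N-18n)$. This is at least $N^2/20$, because $(N-20n)(N-180n)\le0$. ∎

**Remark 3.3.** Either of two stronger hypotheses restores the order $1+p$.

If $x^*$ is the only solution in $B_{9r}(x^*)$, then $z_\infty=x^*$. Proposition 3.2, applied to the tails of the sequence, then gives $\|z_{m+1}-x^*\|\le288K\nu\|z_m-x^*\|^{1+p}$ for large $m$.

If the divided difference is Hölder continuous in both variables, as in condition (H1)′ of [1, Remark 3.5], then (H1) also holds with $g$ replaced by the identity. The proof of Proposition 3.2 uses only $\alpha\le1$, and (3.4) gives $\|z_{m+1}-z_m\|\le2K\nu\|z_m-z_{m-1}\|^{1+p}$. The next section therefore measures the cost of weakening (H1)′ to (H1).

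## 4. Optimality of the rate

Condition (3.1) is not needed for the lower bound.

**Theorem 4.1.** *Let $0<\rho<\alpha$. There is an integer $n_0=n_0(\alpha,\rho)$, equal to $2$ if $\rho<\alpha/(1+2\alpha)$, with the following property. If $n_0\le\dim X\le\infty$, then for every algorithm there is a problem in $\mathcal P$ on which*

$$\limsup_{N\to\infty}\operatorname{dist}(w_N,S)^{1/N^2}\ge\rho^{p/20}.$$

We reduce the theorem to a scheduling problem. A *schedule* marks some of the steps $t=1,2,\dots$, including the first, as *advancing*. Let $k(t)$ be the number of advancing steps up to $t$. The schedule also gives each step an integer *level* $j(t)$ with $1\le j(t)\le k(t)$. Let $m_j(t)$ count the nonadvancing steps of level $j$ up to $t$, and put

$$W(t)=\max_j\,j\,m_j(t).$$

Advancing steps play the role of applications of $g$, and $W$ plays the role of the best score.

**Proposition 4.2.** *Under the assumptions of Theorem 4.1, there are a map $G$, a constant $C$ and an answering rule as follows. The rule receives points $u_1,u_2,\dots$ one at a time. On receiving $u_t$, it fixes the data of step $t$ and the $t$-th entry of a schedule. For every infinite sequence of points, these data belong to a single problem in $\mathcal P$ with this $G$, and for that problem*

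$$\operatorname{dist}(u_{t+1},S)\ge(t+1)^{-Ct}\rho^{pW(t)}\qquad(t\ge1).\tag{4.1}$$

Fix a unit vector $\omega$ and a functional $\ell$ with $\|\ell\|=\ell(\omega)=1$, and put $Y=\ker\ell$. The first lemma hides $x^*$ in $Y$ and determines $n_0$.

**Lemma 4.3.** *There are $\theta\in(0,\alpha)$ and $n_0$ as in Theorem 4.1 such that the following holds when $\dim X\ge n_0$. One can respond to points $v_1,v_2,\dots\in X$, presented one at a time, with nonempty closed sets $Y\cap B_r(0)\supset\Omega_1\supset\Omega_2\supset\cdots$, points $c_k\in Y$ and numbers $r_k\downarrow0$ satisfying*

$$\Omega_k\subset B_{r_k}(c_k),\qquad\operatorname{dist}(v_k,\Omega_k)\ge r_k/\theta,\qquad r_k\ge r\rho^k/4.$$

*Proof.* First let $\rho<\alpha/(1+2\alpha)$, so that $\theta:=\rho/(1-2\rho)<\alpha$. Take a unit vector $y\in Y$ and a functional $\lambda$ with $\|\lambda\|=\lambda(y)=1$. Put $r_k=r\rho^k$, $c_0=0$ and

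$$c_k=c_{k-1}\pm(r_{k-1}-r_k)y,\qquad\Omega_k=\{c_k+sy:|s|\le r_k\}.$$

Choose the sign opposite to that of $\lambda(v_k-c_{k-1})$, or either sign if this number is zero. Then $|\lambda(x-v_k)|\ge r_{k-1}-2r_k=r_k/\theta$ on $\Omega_k$, as required.

In the remaining case, choose $\rho<\mu<\theta<\alpha$. Then choose $\varepsilon\in(0,1/2)$ and an integer $n$ with

$$(1+2\varepsilon)\mu\le(1-2\varepsilon)\theta,\qquad\varepsilon\mu^n/4\ge\rho^n.$$

Choose dimensions $N_n=1,N_{n-1},\dots,N_0$, in this order, so that Lemma 2.2(ii) with tolerance $\varepsilon/2$ gives a subspace of dimension $N_i+1$ in dimension $N_{i-1}$. If $\dim X$ is large enough, Lemma 2.2(i) gives an $N_0$-dimensional subspace $E\subset Y$ with a Euclidean norm satisfying $|w|\le\|w\|\le(1+\varepsilon)|w|$.

We respond in blocks of $n$ moves. A block starts from a ball $Y\cap B_h(c)$ with $c\in Y$. For the first block, $c=0$ and $h=r$. Put $s_i=\mu^ih/4$ and $\Sigma_0=c+\{w\in E:|w|=s_0\}$.

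Before move $i$ of the block we have a sphere

$$\Sigma_{i-1}=c'+\{w\in E':|w|=s_{i-1}\},\qquad E'\subset E,\quad\dim E'=N_{i-1}.$$

Let $v$ be the point presented. The function $w\mapsto\|v-c'-w\|$ is $2$-Lipschitz for $|\cdot|$. So it varies by at most $\varepsilon s_{i-1}$ on the sphere $|w|=s_{i-1}$ of some subspace $E''\subset E'$ of dimension $N_i+1$. Its values at $w$ and $-w$ add up to at least $2\|w\|\ge2s_{i-1}$. Hence it is at least $(1-\varepsilon)s_{i-1}$ on that whole sphere.

Slice $\Sigma_{i-1}\cap(c'+E'')$ by an affine hyperplane of $c'+E''$ to obtain a sphere $\Sigma_i$ of radius $s_i$. Respond with the set $\Sigma_i+(Y\cap B_{\varepsilon s_n}(0))$, the center of $\Sigma_i$, and the number $(1+2\varepsilon)s_i$. This set is closed and lies in the required ball. Its distance from $v$ is at least

$$(1-2\varepsilon)s_{i-1}\ge(1+2\varepsilon)s_i/\theta.$$

The sets of a block decrease and lie in $Y\cap B_h(c)$. The last one contains a ball of $Y$ of radius $\varepsilon s_n\ge\rho^nh$, from which we start the next block. The numbers $r_k$ so obtained decrease to zero and satisfy $r_k\ge r\rho^k/4$. ∎

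*Proof of Proposition 4.2.* We take $D=X$.

*Step 1: the map $g$.* Define $\zeta>0$ by $\alpha/\theta=1+3\zeta$. Let $\chi$ be the continuous function equal to $1$ on $[0,1+\zeta]$, equal to $0$ on $[1+2\zeta,\infty)$, and affine in between. Once $\Omega_k$ has been chosen, put

$$\chi_k(x)=\chi\big(\alpha\operatorname{dist}(x,\Omega_k)/r_k\big),\qquad\hat c_k=c_k+\zeta r_k\omega.$$

Declare step $t$ advancing if $t=1$ or $\chi_{k(t-1)}(u_t)>0$. In that case present $u_t$ to Lemma 4.3 as the point $v_{k(t)}$. This gives

$$\alpha\operatorname{dist}(u_t,\Omega_{k(t)})\ge(1+3\zeta)r_{k(t)}.\tag{4.2}$$

Thus $\chi_{k(t)}(u_t)=0$ for every $t$, advancing or not. If only finitely many steps advance, complete the sequence $(v_k)$ arbitrarily.

The sets $\Omega_k$ have exactly one common point $x^*$, and $x^*\in Y\cap B_r(0)$. Define $g(x^*)=x^*$ and

$$g(x)=\sum_{k\ge1}\Big((1-\chi_k(x))\prod_{i<k}\chi_i(x)\Big)\hat c_k\qquad(x\ne x^*).$$

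Near any $x\ne x^*$ some $\chi_k$ vanishes identically, so this is a locally finite convex combination. If $\hat c_k$ has positive weight, then $\chi_k(x)<1$, and

$$\|\hat c_k-x^*\|\le(1+\zeta)r_k<\alpha\operatorname{dist}(x,\Omega_k)\le\alpha\|x-x^*\|.$$

Hence $g$ satisfies (H0) on $X$ and is continuous. The value $g(u_t)$ involves only $\hat c_1,\dots,\hat c_{k(t)}$ and is determined at step $t$.

Put $c=\min\{1,r/4\}$ and $\beta=c\rho\min\{1,\zeta\}$. We claim that

$$\|u_t-x^*\|\ge c\rho^{k(t)}\ge\beta^t,\qquad\ell(g(u_t))\ge\beta^t,\tag{4.3}$$

$$\|u_t-u_s\|\ge\beta^s\quad\text{if $s<t$ are both advancing.}\tag{4.4}$$

The first part of (4.3) follows from $\chi_{k(t)}(u_t)=0$, and the second from $\ell(\hat c_k)=\zeta r_k$. For (4.4), note that

$$\alpha\operatorname{dist}(u_t,\Omega_{k(s)})\le\alpha\operatorname{dist}(u_t,\Omega_{k(t-1)})<(1+2\zeta)r_{k(s)}.$$

Comparison with (4.2) for $u_s$ gives $\|u_t-u_s\|\ge\zeta r_{k(s)}\ge\beta^s$.

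*Step 2: the levels.* Put $\gamma_t=(\beta/4)^t$, so that $\sum_{s\ge t}\gamma_s\le\beta^t/3$. Let

$$\delta_t=\min\Big\{\gamma_t,\ \min_{s<t}\|u_t-u_s\|\Big\}.$$

If $\delta_t=\gamma_t$, call $t$ a *root* and set $j(t)=k(t)$. Otherwise its *parent* is the first $s<t$ with $\|u_t-u_s\|=\delta_t$, and we set $j(t)=j(s)$. This defines the schedule.

Following parents from $t$ gives a path ending at a root $t_0$. The ball $B_{\delta_t}(u_t)$ lies within distance $\sum_{s\ge t_0}\gamma_s\le\beta^{t_0}/3$ of $u_{t_0}$. By (4.3),

$$\|x-x^*\|\ge c\rho^{j(t)}/2\qquad\text{for }x\in B_{\delta_t}(u_t).\tag{4.5}$$

Two indices $s<s'$ on a path satisfy $\|u_{s'}-u_s\|\le\sum_{i>s}\gamma_i<\beta^s$. By (4.4), each path contains at most one advancing step.

*Step 3: the maps $F$ and $G$.* Put

$$\kappa=\min\Big\{\frac{Md}3,\frac{M\nu(1-\alpha)}6\Big\}<1,\qquad\eta_t=\frac{\kappa}{4t^2}\Big(\frac{c\rho^{j(t)}}2\Big)^p.$$

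Start from $f_0=0$ and write $\varphi_t=\ell+f_t$. If $|\varphi_{t-1}(u_t)|\ge\eta_t\delta_t/2$, let $f_t=f_{t-1}$. Otherwise $\delta_t>0$, and we let $f_t=f_{t-1}+b_t$, where

$$b_t(x)=\eta_t\delta_t\big(\max\{0,\,1-\|x-u_t\|^2/\delta_t^2\}\big)^2.$$

In both cases

$$|\varphi_t(u_t)|\ge\eta_t\delta_t/2.\tag{4.6}$$

The bump $b_t$ is nonnegative, $2\eta_t$-Lipschitz and supported in $B_{\delta_t}(u_t)$. The $f_t$ converge uniformly to a function $f\ge0$. By (4.5) and $\sum t^{-2}<2$,

$$f(x^*)=0,\qquad f\text{ is }\kappa\min\{1,s^p\}\text{-Lipschitz on }B_s(x^*)\text{ for every }s>0.\tag{4.7}$$

In particular $f'(x^*)=0$. All the $\varphi_t$, and $\varphi:=\ell+f$, are $2$-Lipschitz. Define

$$F(x)=M^{-1}f(x)\,\omega,\qquad G(x)=\{y:M\ell(y)=\ell(x)\}.$$

Then $S=\{x:\varphi(x)=0\}$, and $x^*\in S$. The graph of $Q=G$ is closed, and $G^{-1}(y)=My+Y$, so (H2) holds.

*Step 4: the divided differences.* For each $v\ne0$ fix in advance a functional $\iota_v$ with $\iota_v(v)=1$ and $\|\iota_v\|=1/\|v\|$. For $x\ne x^*$ we have $g(x)\ne x$ by (H0), and we put

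$$a_x=\big(f(g(x))-f(x)\big)\,\iota_{g(x)-x}.$$

Put also $a_{x^*}=0$. Define

$$\Delta(x,y)=a_x+\big(f(y)-f(x)-a_x(y-x)\big)\,\iota_{y-x}\qquad(y\ne x).$$

Let $\Delta(x,x)$ be $f'(x)$ if this exists, and $0$ otherwise. Then

$$[x,y;F]h:=M^{-1}\Delta(x,y)(h)\,\omega$$

is a divided difference of $F$, and $\Delta(x,g(x))=a_x$. Since $\|\Delta(x,y)\|\le3\kappa\le Md$, (H3) holds.

To check (H1), let $z=g(x)$, $y\ne z$ and $\tau=\max\{\|y-x\|,\|y-z\|\}$. We have $(1-\alpha)\|x-x^*\|\le\|x-z\|\le2\tau$. So $x,y,z$ lie in the interior of the ball of radius $3\tau/(1-\alpha)$ about $x^*$. By (4.7), $f$ is Lipschitz on this ball with constant $L=3\kappa\tau^p/(1-\alpha)$.

The function $f(\cdot)-f(x)-a_x(\cdot-x)$ is $2L$-Lipschitz on the ball and vanishes at both $x$ and $z$. Therefore, for $y\ne x$,

$$\|\Delta(x,y)-a_x\|\le2L\,\frac{\min\{\|y-x\|,\|y-z\|\}}{\|y-x\|}=\frac{2L\|y-z\|}{\tau}\le\frac{6\kappa}{1-\alpha}\|y-z\|^p.$$

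For $y=x$ the left side is at most $2L$ and $\tau=\|y-z\|$, so the final bound holds again. By the choice of $\kappa$, this proves (H1). The problem belongs to $\mathcal P$.

*Step 5: later bumps do not change earlier data.* Suppose that $b_t$ is added, and let $s<t$. Since $\|u_s-u_t\|\ge\delta_t$, both $b_t$ and its derivative vanish at $u_s$. Also

$$\varphi_{t-1}(g(u_s))\ge\ell(g(u_s))\ge\beta^s\ge4\delta_t,\qquad|\varphi_{t-1}(u_t)|<\delta_t.$$

Hence $\|g(u_s)-u_t\|>\delta_t$, and $b_t(g(u_s))=0$.

It follows that $f=f_t$ at $u_s$ and at $g(u_s)$ whenever $s\le t$. The Lipschitz constants of the bumps are summable, so $f-f_t$ also has derivative zero at these $u_s$. By the formulas of Step 4, all the data of step $t$ are determined at step $t$.

*Step 6: the error.* We now know that $\varphi(u_t)=\varphi_t(u_t)$. If $t$ is a root, (4.6) gives $|\varphi(u_t)|\ge\eta_t\gamma_t/2$. If $t$ has parent $s$, it gives

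$$|\varphi(u_s)|\le|\varphi(u_t)|+2\delta_t\le5|\varphi(u_t)|/\eta_t.$$

Let the path from $t$ to its root contain $n$ indices, and let $j=j(t)$. Along this path $\eta_s\ge\eta_t$ and $\gamma_s\ge\gamma_t$. Since $n\le t$,

$$2\operatorname{dist}(u_t,S)\ge|\varphi(u_t)|\ge\gamma_t(\eta_t/5)^n\ge\gamma_t\Big(\frac{\kappa c}{40t^2}\Big)^t\rho^{pjn}.$$

By Step 2, $n\le m_j(t)+1\le m_j(t-1)+2$. Hence $jn\le W(t-1)+2t$. Replacing $t$ by $t+1$ gives (4.1), with $C$ independent of the points. ∎

It remains to solve the scheduling problem.

**Lemma 4.4.** *Every schedule satisfies $\liminf_{t\to\infty}W(t)/t^2\le1/20$.*

*Proof.* Suppose that $W(t)\ge\sigma t^2$ for all $t\ge t_0$, where $\sigma>1/20$ and $t_0\ge1$. Write $W_J(t)=\max_{j\le J}j\,m_j(t)$, so that $W_J(t)\le Jt$. Put $J_0=t_0$. Then $W(t_0)=W_{J_0}(t_0)$.

Given $t_i$ and $J_i$ with $W(t_i)=W_{J_i}(t_i)$, let $t_{i+1}$ be the first $t>t_i$ with $W(t)>W_{J_i}(t)$. It exists because $W$ grows quadratically. The function $W$ increases strictly at this step. So the step is nonadvancing, its level $J_{i+1}$ exceeds $J_i$, and $W(t_{i+1})=J_{i+1}m_{J_{i+1}}(t_{i+1})$. This continues the construction.

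For $i\ge1$ define the positive numbers

$$U_i=W(t_i-1)=W_{J_{i-1}}(t_i-1),\qquad n_i=\sum_{j\le J_{i-1}}m_j(t_i-1),\qquad\xi_i=J_i/n_i.$$

The first $t_i$ steps include three disjoint groups: at least $J_i$ advancing steps, the $n_i$ steps just counted, and at least $U_i/J_i$ nonadvancing steps of level $J_i$. Hence

$$t_i^2\ge(J_i+n_i+U_i/J_i)^2\ge4(J_in_i+U_i).\tag{4.8}$$

Next we claim that

$$n_{i+1}-n_i\ge U_{i+1}/J_i.\tag{4.9}$$

Write $U_{i+1}=j\,m_j(t_{i+1}-1)$ with $j\le J_i$. If $j>J_{i-1}$, all these steps of level $j$ are counted in $n_{i+1}$ and none in $n_i$, which gives (4.9). If $j\le J_{i-1}$, level $j$ contributes at least $(U_{i+1}-U_i)/j\ge(U_{i+1}-U_i)/J_i$ to $n_{i+1}-n_i$. Level $J_i$ contributes at least $U_i/J_i$ more, and (4.9) follows again.

By (4.9) and the inequality $4n_i(n_{i+1}-n_i)\le n_{i+1}^2$, we have $U_{i+1}\le\xi_in_{i+1}^2/4$. Then (4.8) for the index $i+1$ gives

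$$\frac{t_{i+1}^2}{U_{i+1}}\ge4+16\,\frac{\xi_{i+1}}{\xi_i}.$$

The upper limit of the left side is at most $1/\sigma<20$. So $\limsup\xi_{i+1}/\xi_i<1$, and $\xi_i\to0$. But

$$\sigma(t_i-1)^2\le U_i\le J_in_i=\xi_in_i^2\le\xi_i(t_i-1)^2,$$

so $\xi_i\ge\sigma$ for all $i\ge1$. This is a contradiction. ∎

*Proof of Theorem 4.1.* We feed points to the rule of Proposition 4.2 in phases $i=1,2,\dots$. In phase $i$, pass on the algorithm's queries and return to it the data concerning its own points. Do this for at least one query, and continue until the total number $t$ of points fed so far satisfies

$$t\ge i^2,\qquad W(t)\le(1/20+1/i)\,t^2.$$

By Lemma 4.4 this eventually happens. Then feed the algorithm's current report $w_N$ as $u_{t+1}$, without informing the algorithm, and end the phase. Here $N=t-i+1$.

The resulting infinite sequence defines one problem in $\mathcal P$, and on this problem the algorithm makes exactly the simulated run. At the end of phase $i$, (4.1) gives

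$$\operatorname{dist}(w_N,S)\ge(t+1)^{-Ct}\rho^{p(1/20+1/i)t^2}.$$

Since $t/N\to1$ as $i\to\infty$, the theorem follows. ∎

## 5. Variant with a prescribed number of steps and conclusion

An algorithm designed for one value of $N$ need not restart. The best error it can guarantee is

$$E_N=\inf_{\text{algorithms}}\ \sup_{\mathcal P}\ \operatorname{dist}(w_N,S).$$

**Theorem 5.1.** *Assume (3.1). Let $0<\rho<\alpha$ and $\dim X\ge n_0(\alpha,\rho)$. Then there is $C$ such that, for all $N\ge1$,*

$$(N+1)^{-CN}\rho^{pN^2/4}\le E_N\le8r\,\alpha^{p\lfloor N^2/4\rfloor}.$$

*Proof.* For the upper bound, apply $g$ exactly $\lfloor N/2\rfloor$ times, make $\lceil N/2\rceil$ short steps, and use (3.5).

For the lower bound, feed the $N$ queries to the rule of Proposition 4.2, then $w_N$, then arbitrary points. Every schedule has $W(N)\le k(N)(N-k(N))\le N^2/4$, so (4.1) gives the claim. ∎

**Remark 5.2.** The variant in [1, Section 4] takes the first argument of the divided difference on the segment between $x_{k-1}$ and $x_k$. One of its iterations costs two steps. Convergence to a solution with R-order above one would force $\operatorname{dist}(w_N,S)^{1/N^2}\to0$. Hence, when $\dim X\ge2$, no selection rule based on the sampled data gives this variant, or (1.2), an R-order above one throughout $\mathcal P$.

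**Conclusion.** Assume (3.1) and let $X$ be any infinite-dimensional Banach space. Combining Theorem 3.1 with Theorems 4.1 and 5.1, and letting $\rho\uparrow\alpha$, we obtain

$$\min_{\text{algorithms}}\ \sup_{\mathcal P}\ \limsup_{N\to\infty}\operatorname{dist}(w_N,S)^{1/N^2}=\alpha^{p/20},\qquad\lim_{N\to\infty}E_N^{1/N^2}=\alpha^{p/4}.$$

The minimum is attained by the restarted Steffensen method. In finite dimension at least two, the optimal base lies between $\alpha/(1+2\alpha)$ and $\alpha$. It tends to $\alpha$ as the dimension grows, uniformly over all norms. We have not determined its value in a fixed finite dimension, and we have not treated randomized algorithms.
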